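\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Mm}{\mathfrak M}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Exact Minimax Rates for Additive Regression\\ under Unknown Dependent Designs in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the coupled additive model of Ferrere, Gamboa and Loubes, the $d$ marginal densities are $\gamma$-H\"older, and each component multiplied by its marginal density is $\beta$-Sobolev. The minimax risk was known when $d$ grows slowly and the joint density is bounded above and below uniformly in $d$. We determine it up to constants for every sample size, dimension, radius and noise level, both on their class and on larger classes with no condition on a joint density. At fixed radius and noise level, on their class, unknown marginals cost $t=dn^{-2\gamma/(2\gamma+1)}$ only while $t\le1$. Beyond that point the cost is of order $1$, $\log(1+t)$ or $t^{1-2\beta}$, according as $\beta$ is above, equal to or below $1/2$. If the joint bounds are replaced by a variance condition that all product designs satisfy, the cost remains $t$ in every dimension. One formula covers both cases. We also obtain the optimal rate for recovering the components.
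\end{abstract}

\section{Introduction}

An additive model describes a function of many variables by one curve per variable \citep{stone}. Under a random design these curves are usually centered with respect to the marginal laws. Multiplying a curve by its marginal density turns that constraint into a zero Lebesgue integral, which makes the product a convenient object on which to impose smoothness \citep{fbgl}. The regression class then depends on the marginals. This paper determines how much is lost when they are unknown.

We observe $n$ independent pairs
\begin{equation}\label{eq:model}
Y_i=f(\X_i)+\xi_i,\qquad f(\mathbf x)=\sum_{j=1}^d f_j(x_j),\qquad f_j=\frac{g_j}{p_j}.
\end{equation}
The covariates have law $P$ on $[0,1]^d$, with $\gamma$-H\"older marginal densities $p_j$. The errors are $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$, and are independent of the covariates. Each $g_j$ has integral zero and lies in a periodic Sobolev ball of smoothness $\beta$ and radius $R$. The loss is the squared $L^2(P)$ distance. Throughout, $\rho\coloneqq n^{-2\gamma/(2\gamma+1)}$.

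This problem was posed by \citet{fgl}, hereafter FGL. They fix $R,\sigma>0$ and assume a joint density lying between two positive constants that do not depend on $d$. They prove the upper bound
\begin{equation}\label{eq:fgl}
d\,n^{-\frac{2\beta}{2\beta+1}}+d\rho\qquad\text{if } d\log n=o\big(n^{\frac{2\beta}{2\beta+1}}\big),
\end{equation}
and match it from below when $\gamma\ge\beta$ or $d\rho\to0$. They list the joint bounds and the growth conditions as limitations. The joint bounds are indeed strong: for large $d$ they exclude independent covariates with a common nonuniform density.

\paragraph{Contributions.}
We remove both restrictions. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the minimax risk for all $\beta,\gamma>0$, up to constants that do not depend on $n,d,R,\sigma$.

On the class of FGL, with $R,\sigma>0$ fixed, the risk is for all $n$ and $d$ of order
\begin{equation}\label{eq:intro}
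\underbrace{d\,n^{-\frac{2\beta}{2\beta+1}}+d\min\Big\{1,\frac dn\Big\}^{2\beta}}_{\text{known marginals}}
\;+\;
\begin{cases}
d\rho, & d\rho\le1,\\
1,& d\rho>1,\ \beta>1/2,\\
\log(1+d\rho),& d\rho>1,\ \beta=1/2,\\
(d\rho)^{1-2\beta},& d\rho>1,\ \beta<1/2.
\end{cases}
\end{equation}
Thus \eqref{eq:fgl} is not sharp in the part of its range where $d\rho\to\infty$. The reason is that a bounded joint density keeps $\sum_j\int(p_j-1)^2$ bounded, so most marginals are nearly uniform. For $\beta\le1/2$, however, $g_j$ can be large exactly where $p_j$ departs from one, and the cost keeps growing.

The appendix of FGL contains the lower bound $\min\{d\rho,1\}$. By \eqref{eq:intro}, this is the correct marginal term when $\beta>1/2$. When $\beta\le1/2$ and $d\rho\to\infty$, the correct term lies strictly between their two bounds. For $\beta=1/4$, $\gamma=1/10$ and $d\asymp n^{1/4}$, their bounds are $1$ and $n^{1/12}$, and the minimax risk is of order $n^{1/24}$.

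We then replace the joint bounds by a variance condition that involves only bivariate marginals (Assumption~\ref{ass:stable}). On this larger class the last term of \eqref{eq:intro} becomes $d\rho$ for every $d$. In particular, the rate \eqref{eq:fgl} is minimax there for all $d\le n^{2\beta/(2\beta+1)}$. Both results are instances of a single formula, \eqref{eq:main}, indexed by a bound $B\in[1,\infty]$ on $\sum_j\int(p_j-1)^2$. Theorem~\ref{thm:components} treats the recovery of the components.

For the upper bound, we threshold the density estimates toward one on spatial blocks of length about $d/n$. This length avoids logarithmic losses. For the lower bound, the Assouad argument of FGL is not enough: where $g_j$ is large, the responses distinguish neighboring alternatives easily. We instead build a family with at least $2n$ parameters on which $f$ is exactly affine, and prove a van Trees inequality along the directions that leave all responses unchanged.

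\paragraph{Related work.}
The closest work is FGL. We take from it the centered plug-in dictionary and its conditioning bound, and the idea of varying $p_j$ while $g_j$ stays fixed. The underlying representation is due to \citet{fbgl}. Minimax theory for additive models with smoothness imposed on $f_j$ itself goes back to \citet{stone}; see \citet{rwy} for the sparse case. Conditions like Assumption~\ref{ass:stable} are studied by \citet{gz}.

The term $d(d/n)^{2\beta}$ belongs to our known-marginal benchmark and is of a familiar kind. Noise-free terms of this type occur in Monte Carlo approximation \citep{novak,krieg} and in random-design estimation over ellipsoids \citep{pwx}. Our regression step adapts the multilevel method of \citet{krieg} to noisy data and an unknown sampling law. Block thresholding is due to \citet{hkp}; see also \citet{cai}. For the van Trees inequality, see \citet{gl}. Lower bounds based on the kernel of the design matrix are standard when the design law is fixed, a recent example being \citet{biau}. In our problem the design law and the loss both move with the parameter. Our bounded joint densities use a variant of the complex Riesz product of \citet{sz}.

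\section{Preliminaries}

\paragraph{Notation.}
We write $\lambda$ and $\lambda_d$ for Lebesgue measure on $[0,1]$ and $[0,1]^d$. The norms of $L^2(P)$, $L^2(\lambda)$ and Euclidean space are $\|\cdot\|$, $\|\cdot\|_\lambda$ and $|\cdot|$. We fix $\beta,\gamma,L>0$, $0<\kappa_-<1<\kappa_+$ and $\Lambda\ge1$. Unless stated otherwise, the constants in $\lesssim,\gtrsim,\asymp$ depend only on these six numbers. The quantities $n,d\ge1$, $R>0$, $\sigma\ge0$ and $B\in[1,\infty]$ are arbitrary. Estimators may depend on all of these parameters.

\subsection{Identifiability condition}

\begin{assumption}[Stable design]\label{ass:stable}
The law $P$ has marginal densities with $\kappa_-\le p_j\le\kappa_+$, and for all $u_1,\dots,u_d\in L^2(\lambda)$,
\[
\Lambda^{-1}\sum_j\Var_P u_j(X_j)\le\Var_P\Big(\sum_ju_j(X_j)\Big)\le\Lambda\sum_j\Var_P u_j(X_j).
\]
\end{assumption}

The left inequality makes the centered components identifiable. The two inequalities hold with $\Lambda=1$ for pairwise independent covariates. They also hold for a Gaussian copula whose correlation matrix has its spectrum in $[\Lambda^{-1},\Lambda]$ \citep{gz}. A joint density need not exist.

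For an additive function $u=\sum_ju_j$, put $[u]^2\coloneqq\sum_j\Var_\lambda u_j$. Since a variance is the minimum over $c$ of $\E(u-c)^2$, a stable design satisfies
\begin{equation}\label{eq:equiv}
c_-[u]^2\le\Var_Pu\le c_+[u]^2,\qquad c_-\coloneqq\kappa_-/\Lambda,\quad c_+\coloneqq\kappa_+\Lambda.
\end{equation}

\subsection{Smoothness classes}

Let $\phi_{2m-1}(x)=\sqrt2\cos(2\pi mx)$ and $\phi_{2m}(x)=\sqrt2\sin(2\pi mx)$, and let
\[
\mathcal W\coloneqq\Big\{\sum_{m\ge1}\theta_m\phi_m:\ \sum_{m\ge1}m^{2\beta}\theta_m^2\le R^2\Big\}.
\]
We denote by $\mathcal F(P)$ the set of functions $f$ in \eqref{eq:model} with all $g_j\in\mathcal W$. With $\ell\coloneqq\lfloor\gamma\rfloor$, a function $q\in C^\ell([0,1])$ is $(\gamma,L)$-H\"older if $|q^{(\ell)}(x)-q^{(\ell)}(y)|\le L|x-y|^{\gamma-\ell}$ for $x\ne y$.

\begin{definition}[Distribution classes]
The class $\mathcal Q_B$ consists of the stable designs whose marginals are $(\gamma,L)$-H\"older and satisfy $\sum_j\|p_j-1\|_\lambda^2\le B$. The class $\mathcal P$ of FGL consists of the designs with $(\gamma,L)$-H\"older marginals and a continuous joint density $\kappa_-\le p\le\kappa_+$. For a class $\mathcal Q$ of designs, the minimax risk over the coupled class is
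\[
\Mm(\mathcal Q)\coloneqq\inf_{\widehat f}\ \sup_{P\in\mathcal Q}\ \sup_{f\in\mathcal F(P)}\E\|\widehat f-f\|^2 .
\]
The estimator $\widehat f$ need not be additive.
\end{definition}

For $B=\infty$ the sum is unconstrained. At the other end,
\begin{equation}\label{eq:incl}
\mathcal P\subset\mathcal Q_{\kappa_+}\qquad\text{with }\Lambda=\kappa_+/\kappa_-.
\end{equation}
Stability follows, as in FGL, from $\kappa_-\Var_{\lambda_d}\le\Var_P\le\kappa_+\Var_{\lambda_d}$. The functions $p_j-1$ are the projections of $p-1$ on mutually orthogonal subspaces of $L^2(\lambda_d)$, so Bessel's inequality gives $\sum_j\|p_j-1\|_\lambda^2\le\int p^2-1\le\kappa_+$.

\subsection{The rates}

For $s>0$, with the convention $1/0=\infty$, define
\[
M_s\coloneqq\max\Big\{1,\min\Big\{\Big(\frac{nR^2}{\sigma^2}\Big)^{\frac1{2s+1}},\frac nd\Big\}\Big\},\qquad r_s\coloneqq M_s^{-2s},\qquad \rho_*\coloneqq\min\{\rho,r_\gamma\}.
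\]
Our results are expressed through
\begin{equation}\label{eq:Delta}
\Delta_B\coloneqq R^2\big\{d\,r_\beta+\Phi_B(d\rho_*)\big\},\qquad \Phi_B(t)\coloneqq\int_0^t\Big(1+\frac uB\Big)^{-2\beta}du .
\end{equation}
Note that $\Phi_1(t)\le\Phi_B(t)\le\min\{t,B\Phi_1(t)\}$ for $t>0$. Put $S_K\coloneqq\sum_{m\le K}m^{-2\beta}$. Comparing the integral with a sum gives
\begin{equation}\label{eq:Phi}
\Phi_B(t)\asymp t\quad(t\le B),\qquad \Phi_B(t)\asymp B\,S_{\lceil t/B\rceil}\quad(t>B).
\end{equation}
We will often use $n\rho=n^{1/(2\gamma+1)}=\rho^{-1/(2\gamma)}$. If $r_\gamma<\rho$, then $1\le n\rho<M_\gamma$, and hence $M_\gamma\le n/d$. Therefore
\begin{equation}\label{eq:small}
r_\gamma<\rho\ \Longrightarrow\ d\rho<1 .
\end{equation}

\section{Known density regime}

Here $P$ is a fixed stable design, and no smoothness of its marginals is needed.

\subsection{Minimax upper bound}\label{sec:multi}

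We describe the estimator for a general dictionary, since it is used again in Section~\ref{sec:unknown}. Let $s\in\{\beta,\gamma\}$. For each $j$, let $V_{j,0}\subset V_{j,1}\subset\cdots$ be finite-dimensional spaces of functions on $[0,1]$ with integral zero. Suppose that, for a constant $1\le A\lesssim1$,
\begin{equation}\label{eq:sup}
\sup_x u(x)^2\le A2^k\|u\|_\lambda^2\qquad(u\in V_{j,k}).
\end{equation}
Let $V_k$ be the space of additive functions with components in the $V_{j,k}$. Let $\bm\psi_k$ be the vector formed by $L^2(\lambda)$-orthonormal bases of these $d$ spaces.

Take disjoint subsamples $\mathcal D^0,\mathcal D^1,\mathcal D^2$ of size $n_0=\lfloor n/3\rfloor$. The spaces may depend on $\mathcal D^0$. Put $\omega=c_-/c_+$, let $T$ be the least integer with $4(1-\omega/2)^T\le2^{-2s-1}$, and put $c_0=c_-/(128AT)$. Let $J$ be the largest integer with $2^J\le c_0M_s$. If $J<0$, set $\widehat f=\widehat u=0$.

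Otherwise start from $u=0$. For $k=0,\dots,J$, apply $T$ times the update
\begin{equation}\label{eq:update}
u\leftarrow u+\frac1{2c_+m_k}\sum_{i=1}^{m_k}\big\{Y_i-u(\X_i)-Y_i'+u(\X_i')\big\}\big\{\bm\psi_k(\X_i)-\bm\psi_k(\X'_i)\big\}^\top\bm\psi_k .
\end{equation}
Here $m_k=\lfloor n_02^{k-J}/(4T)\rfloor$, and each update uses $2m_k$ new observations $(\X_i,Y_i)$, $(\X_i',Y_i')$ from $\mathcal D^1$. This is possible because $2T\sum_km_k\le n_0$. Taking differences removes the intercept, which can make the Gram matrix ill-conditioned when there is no joint density bound. Call the result $\widehat u=\sum_j\widehat u_j$, and set
\[
\widehat f\coloneqq\widehat u+\frac1{n_0}\sum_{i\in\mathcal D^2}\{Y_i-\widehat u(\X_i)\}.
\]

\begin{lemma}[Multilevel risk bound]\label{lem:multi}
Let $P$ be stable, $f\in\mathcal F(P)$ and $e_k\coloneqq\min_{u\in V_k}[f-u]^2$. If $D\ge0$ and $\E e_k\lesssim dR^22^{-2sk}+D$ for all $k\ge0$, then
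\[
\E[\widehat u-f]^2+\E\|\widehat f-f\|^2\lesssim dR^2r_s+D .
\]
\end{lemma}

For weights $q_j:[0,1]\to[\kappa_-,\kappa_+]$, the dictionary of FGL spans
\begin{equation}\label{eq:dict}
V_{j,k}=\Big\{\frac h{q_j}-\int\frac h{q_j}:\ h\in\operatorname{span}(\phi_1,\dots,\phi_{2^k})\Big\}.
\end{equation}
The choice $q_j=p_j$ gives the following bound. It is proved with Lemma~\ref{lem:multi} in Appendix~\ref{app:known-upper}.

\begin{theorem}\label{thm:known-upper}
For every stable $P$, $\Mm(\{P\})\lesssim dR^2r_\beta$. The estimator depends on $P$ only through its marginals.
\end{theorem}

\subsection{Minimax lower bound}

Knowledge of the whole design law does not improve this rate (Appendix~\ref{app:known-lower}).

\begin{theorem}\label{thm:known-lower}
For every stable $P$, $\Mm(\{P\})\gtrsim dR^2r_\beta$. The same bound holds for the smaller loss $\Var_P(\widehat f-f)$.
\end{theorem}

\section{Unknown density regime}\label{sec:unknown}

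\subsection{Minimax upper bound}

\paragraph{Construction of the estimator.}
If $n<3$ or $d>n$, then $r_\beta\asymp1$ and we take $\widehat f=\widehat u=0$. Assume now that $n\ge3$ and $d\le n$.

If $r_\gamma<\rho$, the responses resolve the roughness of $p_j$ better than the covariates do. We then run the procedure of Section~\ref{sec:multi} with $s=\min\{\beta,\gamma\}$. The space $V_{j,k}$ consists of the centered piecewise polynomials of degree at most $\lceil\beta\rceil+\ell$ on $2^k$ equal cells.

If $r_\gamma\ge\rho$, we run it with $s=\beta$ and the spaces \eqref{eq:dict}, for weights $q_j=\widehat p_j$ defined as follows. Let $\widetilde p_j$ be the projection estimator of $p_j$, computed from $\mathcal D^0$, on piecewise polynomials of degree at most $\ell$ on $n_c$ equal cells.
\begin{enumerate}
\item[(a)] If $d\rho\le B$, take $n_c=\lceil n\rho\rceil$ and $\check p_j=\widetilde p_j$.
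\item[(b)] If $d\rho>B$ and $\beta>1/2$, take $\check p_j=1$.
\item[(c)] If $d\rho>B$ and $\beta\le1/2$, cut $[0,1]$ into $n_b=\lceil n/d\rceil$ equal blocks of $t=\lceil d\rho\rceil$ cells each, so that $n_c=n_bt$. With $\tau\coloneqq\kappa_+(\ell+1)t/n_0$, set on each block $I$
\[
\check p_j=\begin{cases}\widetilde p_j&\text{if }\int_I(\widetilde p_j-1)^2>8\tau,\\ 1&\text{otherwise.}\end{cases}
\]
\end{enumerate}
In each case $\widehat p_j$ is $\check p_j$ clipped to $[\kappa_-,\kappa_+]$.

\paragraph{Upper bound.}
The density error enters the regression with the unknown weight $g_j^2$. The main step is to control it for all such weights.

\begin{lemma}[Weighted density error]\label{lem:density}
Let $n\ge3$, $d\le n$, $P\in\mathcal Q_B$ and $g_1,\dots,g_d\in\mathcal W$. Then
\[
\sum_{j=1}^d\E\int g_j^2(\widehat p_j-p_j)^2\lesssim R^2\{d\,r_\beta+\Phi_B(d\rho)\}.
\]
\end{lemma}

Together with Lemma~\ref{lem:multi}, this leads to the next theorem (Appendix~\ref{app:upper}).

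\begin{theorem}\label{thm:upper}
For all $n,d,R,\sigma,B$, we have $\Mm(\mathcal Q_B)\lesssim\Delta_B$ and $\Mm(\mathcal P)\lesssim\Delta_1$.
\end{theorem}

\paragraph{Recovering the true components.}
We recenter the fitted curves empirically, setting $\widehat f_j\coloneqq\widehat u_j-n_0^{-1}\sum_{i\in\mathcal D^2}\widehat u_j(X_{ij})$, and $\widehat f_j=0$ if $\widehat u=0$.

\begin{theorem}\label{thm:components}
Uniformly over $P\in\mathcal Q_B$ and $f\in\mathcal F(P)$,
\[
\sum_{j=1}^d\E\|\widehat f_j-f_j\|^2\lesssim\Delta_B+dR^2/n .
\]
Every family of component estimators has worst-case total risk $\gtrsim\Delta_B$. Both statements hold on $\mathcal P$ with $B=1$.
\end{theorem}

If $R/\sigma$ is bounded, then $r_\beta$ is at least a constant multiple of $1/n$. In that case $\Delta_B$ is also the minimax rate for the components.

\subsection{Minimax lower bound}

\begin{theorem}\label{thm:lower}
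For all $n,d,R,\sigma,B$, we have $\Mm(\mathcal Q_B)\gtrsim\Delta_B$ and $\Mm(\mathcal P)\gtrsim\Delta_1$. The first bound already holds over the product designs in $\mathcal Q_B$. Both hold for the loss $\Var_P(\widehat f-f)$.
\end{theorem}

With Theorem~\ref{thm:upper}, this gives our main result:
\begin{equation}\label{eq:main}
\boxed{\ \Mm(\mathcal Q_B)\asymp R^2\{d\,r_\beta+\Phi_B(d\rho_*)\},\qquad \Mm(\mathcal P)\asymp R^2\{d\,r_\beta+\Phi_1(d\rho_*)\}.\ }
\end{equation}
For fixed $R,\sigma>0$, $\rho_*$ is of order $\rho$, and \eqref{eq:intro} follows from \eqref{eq:Phi}.

The proof is in Appendix~\ref{app:lower}. We fix $g\in\mathcal W$ vanishing on $[1/2,1]$. On $[0,1/2]$ we perturb $1/p_j$ linearly, and on $[1/2,1]$ we restore the total mass. Then $g/p_j$ is affine in the parameters. There are two regimes.

\paragraph{Linear regime.}
If $d\rho_*\le B$, bumps of squared height about $\rho_*$ can fill an interval of constant length in every coordinate. They cost $R^2d\rho_*$.

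\paragraph{Saturated regime.}
If $d\rho_*>B$, we confine the bumps to an interval of length about $1/K$, where $K=\lceil d\rho/B\rceil$. We choose $g$ with $g^2\asymp R^2S_K$ on this interval. There are at least $2nB$ bumps in all, so $n$ responses leave at least half of the directions undetermined, even without noise. Each such direction costs $R^2S_K/n$, for a total of order $R^2BS_K$.

\begin{remark}[Bounded total signal]
Saturation also occurs in regimes where the risk tends to zero. Take $R^2=1/d$ and $\sigma=1$, so that $\|f\|\lesssim1$. For $d\le n$ and $\beta>1/2$,
\[
\Mm(\mathcal P)\asymp(d/n)^{\frac{2\beta}{2\beta+1}}+\min\{\rho,1/d\},\qquad
\Mm(\mathcal Q_\infty)\asymp(d/n)^{\frac{2\beta}{2\beta+1}}+\rho .
\]
Both tend to zero when $d=o(n)$. For $\gamma<\beta$ they can differ by a power of $n$.
\end{remark}

\section{Discussion}

\paragraph{Conclusion.}
The minimax risk of the coupled model is the known-marginal risk plus $R^2\Phi_B(d\rho_*)$, up to constants. Joint density bounds are not needed to attain the rate of FGL. Imposing them changes the rate in high dimension, in a way that depends on whether the Sobolev ball is bounded in the supremum norm.

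\paragraph{Limitations \& future work.}
Our estimators use the class parameters, and we have not treated adaptation, sparsity or interactions. We also do not track the dependence on $\Lambda$. Some restriction on dependence is necessary. If $X_1=\dots=X_d$ is uniform, the model contains a univariate ball of radius $dR$. For fixed $R,\sigma>0$, Theorem~\ref{thm:known-lower} in dimension one then gives a risk of order at least $d^{2/(2\beta+1)}n^{-2\beta/(2\beta+1)}$, which is superlinear in $d$ when $\beta<1/2$.

\appendix

\section{Technical lemmas}

\subsection{Sobolev functions}

For $g\in\mathcal W$, let $g_{\le K}=\sum_{m\le K}\theta_m\phi_m$. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:split}
\|g-g_{\le K}\|_\lambda^2\le R^2K^{-2\beta},\qquad\|g_{\le K}\|_\infty^2\le2R^2S_K .
\end{equation}

\begin{lemma}\label{lem:sob}
Let $K\ge1$ be an integer.
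\begin{enumerate}
\item[(i)] Every $g\in\mathcal W$ is within $L^2(\lambda)$ distance $\lesssim RK^{-\beta}$ of a piecewise polynomial of degree less than $\lceil\beta\rceil$ on $K$ equal cells.
\item[(ii)] If $g\in\mathcal W$ and $0\le w\le\rho$, then $\int g^2w\le4R^2S_K\int w+2\rho R^2K^{-2\beta}$.
\item[(iii)] There is a smooth $g\in\mathcal W$ that vanishes on $[1/2,1]$ and satisfies $g^2\asymp R^2S_K$ on $I_K\coloneqq[\frac18,\frac18+\frac1{16K}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $l=\lceil\beta\rceil$, we have $\|g_{\le K}^{(l)}\|_\lambda\le(2\pi)^lK^{l-\beta}R$. The cellwise Taylor polynomials of $g_{\le K}$ of degree $l-1$ have $L^2$ error at most $K^{-l}\|g_{\le K}^{(l)}\|_\lambda$. Now add the first bound in \eqref{eq:split}.

(ii) Use $g^2\le2g_{\le K}^2+2(g-g_{\le K})^2$ and \eqref{eq:split}.

(iii) Let $G(x)=\sum_{m\le K}m^{-2\beta}\cos(2\pi mx)$. Its squared periodic $H^\beta$ norm is $\asymp S_K$, and $S_K/2\le G(x)\le S_K$ for $|x|\le1/(16K)$. Fix a smooth $1$-periodic $\chi$ equal to one on $[-1/16,1/16]$ and to zero on $[1/8,7/8]$. Set
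\[
g(x)=cRS_K^{-1/2}\big\{(\chi G)(x-\tfrac18)-(\chi G)(x-\tfrac38)\big\}.
\]
This function has integral zero. Multiplication by $\chi$ is bounded on periodic $H^\beta$, so $g\in\mathcal W$ for a small $c=c(\beta)$. The two terms are supported in $[0,1/4]$ and $[1/4,1/2]$, which gives the remaining claims.
\end{proof}

\subsection{An information inequality}

Let $N=dM$ and $\vartheta=(\vartheta_{jk})_{j\le d,k\le M}\in[-1,1]^N$. Consider regression functions $f_\vartheta=F+\vartheta^\top\bm H$, where $F$ and $\bm H(\mathbf x)=(H_{jk}(x_j))_{j,k}$ are bounded and do not depend on $\vartheta$. Let the design $P_\vartheta$ have density $p_\vartheta$ with respect to a probability measure $\nu$. We assume that $p_\vartheta$ is $C^1$ in $\vartheta$, and that $p_\vartheta$, $1/p_\vartheta$ and $\nabla_\vartheta p_\vartheta$ are bounded. The sizes of these bounds play no role.

\begin{lemma}[Projected van Trees inequality]\label{lem:vt}
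Suppose that the following hold for some $v>0$, $C_1\ge1$ and all $\vartheta$.
\begin{enumerate}
\item[(H1)] $\E_{P_\vartheta}(\partial_{jk}\log p_\vartheta)^2\le C_1/n$ for all $j,k$.
\item[(H2)] The family is of one of two types. In the first, $p_\vartheta\ge\kappa_-$, and we put $\mu_\vartheta=\nu$. In the second, $\nu=\lambda_d$ and $p_\vartheta(\mathbf x)=\prod_jp_j(x_j)$, where $p_j$ depends only on $\vartheta_j=(\vartheta_{jk})_k$ and $|\nabla_{\vartheta_j}\log p_j|\le C_1$; we then put $\mu_\vartheta=P_\vartheta$.
\item[(H3)] $C_1^{-1}v^2\bm I\preceq\Cov_{\mu_\vartheta}(\bm H)\preceq C_1v^2\bm I$, and $\E_{P_\vartheta}H_{jk}^2\le C_1v^2$ for all $j,k$.
\item[(H4)] Either $nv^2\le\sigma^2$ or $N\ge2n$.
\end{enumerate}
Then every estimator satisfies $\sup_\vartheta\E_\vartheta\Var_{P_\vartheta}(\widehat f-f_\vartheta)\ge cNv^2$, where $c=c(C_1,\kappa_-)>0$.
\end{lemma}

\begin{proof}
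Draw $\vartheta$ from the density $\prod_{j,k}\cos^2(\pi\vartheta_{jk}/2)$, whose Fisher information is $\pi^2$ per coordinate. Let $\mathcal R=\E\Var_{\mu_\vartheta}(\widehat f-f_\vartheta)$, where $\E$ includes the prior. Since $\Var_{P_\vartheta}\ge\kappa_-\Var_{\mu_\vartheta}$, it suffices to bound $\mathcal R$ from below. We may assume $\mathcal R<\infty$, so that $\widehat f\in L^2(\nu)$ almost surely. By (H3), the vector $\bm a=\Cov_{\mu_\vartheta}(\widehat f-f_\vartheta,\bm H)$ satisfies $\E|\bm a|^2\le C_1v^2\mathcal R$.

\emph{Choice of directions.} If $nv^2\le\sigma^2$, let $W=(\X_i,Y_i)_{i\le n}$ and $\bm Q=\bm I$. Otherwise let $W=(\X_i,\xi_i)_{i\le n}$, and let $\bm Q$ be the orthogonal projection onto $\{\bm H(\X_1),\dots,\bm H(\X_n)\}^\perp$. In both cases $\bm Q$ is a function of $W$ and $\Tr\bm Q\ge N/2$. Moreover, when $W$ is fixed and $\vartheta$ moves along the range of $\bm Q$, the data do not change. Hence $\widehat f$ does not change either.

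Let $\bm Z$ be the gradient in $\vartheta$ of the log joint density of $(\vartheta,W)$. It is the sum of the prior score, the $n$ design scores and, in the first case only, $\sigma^{-2}\sum_i\xi_i\bm H(\X_i)$. These terms are orthogonal, so
\[
\E|\bm Z|^2\le(\pi^2+2C_1)N.
\]

\emph{Integration by parts.} Put $\bm z=\nabla_\vartheta\log(d\mu_\vartheta/d\nu)$ and $\bar{\bm H}=\bm H-\E_{\mu_\vartheta}\bm H$. For $\bm e$ in the range of $\bm Q$, the derivative along $\bm e$ at fixed $W$ is
\[
\partial_{\bm e}(\bm e^\top\bm a)=-\bm e^\top\Cov_{\mu_\vartheta}(\bm H)\bm e+\Cov_{\mu_\vartheta}\big(\widehat f-f_\vartheta,\ (\bm e^\top\bar{\bm H})(\bm e^\top\bm z)\big).
\]
Fix $W$ and integrate by parts along lines parallel to $\bm e$. There is no boundary term, since the prior vanishes on the boundary of the cube. Summing over an orthonormal basis of the range of $\bm Q$ and integrating over $W$ gives
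\begin{equation}\label{eq:ibp}
\E\Tr\{\bm Q\Cov_{\mu_\vartheta}(\bm H)\}=\E\,\bm a^\top\bm Q\bm Z+\E\Cov_{\mu_\vartheta}\big(\widehat f-f_\vartheta,\ \bar{\bm H}^\top\bm Q\bm z\big).
\end{equation}
All terms are integrable, because $\mathcal R<\infty$ and $\bm H,\bm z$ are bounded.

\emph{The last term.} We claim that $\Var_{\mu_\vartheta}(\bar{\bm H}^\top\bm Q\bm z)\le3C_1^3Nv^2$. For families of the first type, $\bm z=0$. For the second type, split the vectors and $\bm Q$ into blocks by coordinate, and put $U_{jj'}=\bar{\bm H}_j^\top\bm Q_{jj'}\bm z_{j'}$. Under $\mu_\vartheta$ the pairs $(\bar{\bm H}_j,\bm z_j)$ are centered and independent. The variables $U_{jj}$ and $U_{jj'}+U_{j'j}$, $j<j'$, are therefore pairwise uncorrelated. By (H2) and (H3),
\[
\E_{\mu_\vartheta}U_{jj}^2\le C_1^3Mv^2,\qquad
\E_{\mu_\vartheta}U_{jj'}^2\le C_1v^2\,\E_{\mu_\vartheta}|\bm Q_{jj'}\bm z_{j'}|^2\le C_1^3v^2\|\bm Q_{jj'}\|_{\mathrm F}^2\quad(j\ne j').
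\]
The claim follows because the Frobenius norm satisfies $\|\bm Q\|_{\mathrm F}^2\le N$.

The left side of \eqref{eq:ibp} is at least $Nv^2/(2C_1)$. By Cauchy--Schwarz, the right side is at most $C(\mathcal RNv^2)^{1/2}$, with $C$ depending only on $C_1$. This proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:known-upper}}\label{app:known-upper}

\subsection{Proof of Lemma \ref{lem:multi}}

We have $[f]^2\le dR^2/\kappa_-^2$ and $\|f\|^2=\Var_Pf\le c_+[f]^2$. If $J<0$, then $r_s\asymp1$ and we are done.

Let $J\ge0$. Then $M_s\ge1/c_0\ge128$, so $M_s\le n/d$, $\sigma^2M_s/n\le R^2r_s$ and $n_0\ge n/4$. It follows that $n_02^{k-J}/(4T)\ge8Ad2^k/c_-\ge1$, and therefore
\begin{equation}\label{eq:mk}
m_k\ge4Ad2^k/c_-,\qquad m_k\gtrsim n2^{k-J}.
\end{equation}

\paragraph{One update.}
Let $u_k^*$ minimize $\Var_P(f-u)$ over $V_k$. By \eqref{eq:equiv} and Pythagoras' theorem, for $u\in V_k$,
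\begin{equation}\label{eq:pyth}
[f-u_k^*]^2\le e_k/\omega,\qquad\Var_P(f-u)\le c_+e_k+c_+[u-u_k^*]^2 .
\end{equation}
Condition on $\mathcal D^0$ and on all earlier batches. The current iterate $u$ lies in $V_k$, since the spaces are nested. Identify $V_k$ with its coefficient space, on which $[\,\cdot\,]$ is the Euclidean norm. The matrix $\bm\Sigma=\Cov_P(\bm\psi_k)$ has its spectrum in $[c_-,c_+]$.

Let $u^+$ be the result of \eqref{eq:update}. The conditional mean of $u^+-u_k^*$ is $(\bm I-\bm\Sigma/c_+)(u-u_k^*)$, of norm at most $(1-\omega)[u-u_k^*]$. By \eqref{eq:sup}, $|\bm\psi_k|^2\le Ad2^k$. The trace of the conditional covariance of $u^+$ is thus at most
\[
\frac{2Ad2^k}{c_+^2m_k}\{\sigma^2+\Var_P(f-u)\}\le\frac\omega2[u-u_k^*]^2+\frac\omega2e_k+C\frac{\sigma^2d2^J}n,
\]
by \eqref{eq:mk} and \eqref{eq:pyth}. Since $(1-\omega)^2+\omega/2\le1-\omega/2$ and $\sigma^22^J/n\le R^2r_s$,
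\[
\E[u^+-u_k^*]^2\le(1-\omega/2)\,\E[u-u_k^*]^2+C(\E e_k+dR^2r_s).
\]

\paragraph{Combining the levels.}
Let $E_k$ be the value of $\E[u-f]^2$ after level $k$, and let $E_{-1}=[f]^2$. Iterate the last inequality $T$ times, and use the triangle inequality with \eqref{eq:pyth} before and after. By the choice of $T$,
\[
E_k\le2^{-2s-1}E_{k-1}+C(\E e_k+dR^2r_s).
\]
Consequently
\[
E_J\lesssim\sum_{k=-1}^J2^{-(2s+1)(J-k)}\big(dR^22^{-2sk}+D+dR^2r_s\big)\lesssim dR^2r_s+D,
\]
because $2^J\asymp M_s$. Finally, $\mathcal D^2$ is independent of $\widehat u$, so
\[
\E\|\widehat f-f\|^2=(1+1/n_0)\,\E\Var_P(\widehat u-f)+\sigma^2/n_0\lesssim E_J+R^2r_s. \tag*{\qedsymbol}
\]

\subsection{The weighted dictionary}

Let $u=h/q_j-\int h/q_j$ belong to the space \eqref{eq:dict}. As observed by FGL, $\int h=0$ implies $\|h\|_\lambda^2/\kappa_+\le\int hu\le\|h\|_\lambda\|u\|_\lambda$. Also $\sup u^2\le4\sup h^2/\kappa_-^2\le8\cdot2^k\|h\|_\lambda^2/\kappa_-^2$. Hence \eqref{eq:sup} holds with $A=8\kappa_+^2/\kappa_-^2$. Taking $h=(g_j)_{\le2^k}$ and using \eqref{eq:split} gives
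\begin{equation}\label{eq:ek}
e_k\le\frac2{\kappa_-^2}\,dR^22^{-2\beta k}+\frac2{\kappa_-^4}\sum_j\int g_j^2(q_j-p_j)^2 .
\end{equation}
For $q_j=p_j$, Lemma~\ref{lem:multi} applies with $s=\beta$ and $D=0$. This proves Theorem~\ref{thm:known-upper}.\qed

\section{Proof of Theorem \ref{thm:known-lower}}\label{app:known-lower}

Apply Lemma~\ref{lem:vt} with $\nu=P$, $p_\vartheta=1$, $F=0$ and
\[
M=\lceil2M_\beta\rceil,\qquad v^2=R^2M^{-2\beta-1},\qquad H_{jk}=v\phi_k/p_j.
\]
Since $v^2\sum_{k\le M}k^{2\beta}\le R^2$, every $f_\vartheta$ belongs to $\mathcal F(P)$. Conditions (H1) and (H2) are immediate. The $H_{jk}$ are centered under $P$, and $\int(\sum_ka_k\phi_k)^2/p_j\asymp\sum_ka_k^2$, so stability gives (H3). By the definition of $M_\beta$, either $M\ge2n/d$ or $M^{2\beta+1}\ge nR^2/\sigma^2$, which is (H4). The resulting bound is $Nv^2=dR^2M^{-2\beta}\asymp dR^2r_\beta$.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

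\subsection{Proof of Lemma \ref{lem:density}}

Clipping can only reduce the pointwise error. In cases (a) and (c) we have $n\rho\le n_c\le4n\rho$. Let $\Pi$ be the $L^2(\lambda)$ projection on the piecewise polynomials, so that $\E\widetilde p_j=\Pi p_j$. At every point, the squares of the orthonormal piecewise Legendre basis sum to at most $(\ell+1)^2n_c$. Hence $\Pi$ has norm at most $\ell+1$ on $L^\infty$. Comparing $p_j$ with its cellwise Taylor polynomials gives the usual bounds, also proved in FGL:
\begin{equation}\label{eq:proj}
\|\Pi p_j-p_j\|_\infty^2\lesssim n_c^{-2\gamma}\le\rho,\qquad\sup_x\Var\widetilde p_j(x)\lesssim n_c/n\lesssim\rho .
\end{equation}

In case (a), \eqref{eq:proj} bounds the sum in the lemma by a constant times $R^2d\rho$. In case (b), $\|g_j\|_\infty\lesssim R$ by \eqref{eq:split}, so the sum is $\lesssim R^2B$. Both bounds suffice by \eqref{eq:Phi}. It remains to treat case (c).

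\paragraph{Risk on one block.}
Fix $j$ and a block $I$, and write $\|\cdot\|_I$ for the norm of $L^2(I,\lambda)$. Note that $\tau\asymp t/n\asymp\rho|I|$. We show that
\begin{equation}\label{eq:block}
\E\|\widehat p_j-p_j\|_I^2\lesssim\min\{\|p_j-1\|_I^2,\ \rho|I|\}+1/n .
\end{equation}

Let $U=\|\widetilde p_j-\Pi p_j\|_I^2$. Then $U=|n_0^{-1}\sum_i\bm V_i|^2$, where $\bm V_i$ is the centered vector of the $(\ell+1)t$ basis functions supported in $I$, evaluated at $X_{ij}$. Its covariance matrix satisfies $\bm\Gamma\preceq\kappa_+\bm I$, and $|\bm V_i|^2\lesssim n_c\le4n$. Thus $\E U\le\tau$ and
\[
\Var U=\frac{\Var|\bm V_1|^2+2(n_0-1)\Tr\bm\Gamma^2}{n_0^3}\lesssim\frac t{n^2}.
\]
On $\{U>2\tau\}$ we have $(U-\E U)^2\ge U^2/4\ge U\tau/2$. Therefore
\begin{equation}\label{eq:tail}
\E\,U\mathbf 1\{U>2\tau\}\le2\Var(U)/\tau\lesssim1/n .
\end{equation}

Put $y=\|\Pi p_j-1\|_I^2\le\|p_j-1\|_I^2$. The loss $\|\check p_j-\Pi p_j\|_I^2$ equals $U$ if $\widetilde p_j$ is kept on $I$, and $y$ if it is discarded. By the triangle inequality, keeping implies $\sqrt y\ge\sqrt{8\tau}-\sqrt U$, and discarding implies $\sqrt y\le\sqrt{8\tau}+\sqrt U$. If $U\le2\tau$, the loss is then at most $\min\{y,18\tau\}$ in either event. If $U>2\tau$, it is at most $9U$.

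Finally, $\|\Pi p_j-p_j\|_I^2\lesssim\min\{\|p_j-1\|_I^2,\rho|I|\}$, by \eqref{eq:proj} and because $\Pi$ acts blockwise and fixes constants. With \eqref{eq:tail}, this proves \eqref{eq:block}.

\paragraph{Inserting the weights.}
Let $\bar g_j$ be the blockwise average of $g_j$. Since $\beta\le1/2$ and $d\le n$, Lemma~\ref{lem:sob}(i) gives $\|g_j-\bar g_j\|_\lambda^2\lesssim R^2n_b^{-2\beta}\le R^2r_\beta$. Let $w_j$ equal $\min\{\|p_j-1\|_I^2/|I|,\rho\}$ on each block $I$. Then $0\le w_j\le\rho$ and $\sum_j\int w_j\le B$. From $|\widehat p_j-p_j|\le\kappa_+$, \eqref{eq:block} and Jensen's inequality on each block,
\[
\E\int g_j^2(\widehat p_j-p_j)^2\lesssim R^2r_\beta+\int\bar g_j^2\Big(w_j+\frac{n_b}n\Big)\le R^2r_\beta+\int g_j^2w_j+\frac{2R^2}d .
\]
Sum over $j$ and apply Lemma~\ref{lem:sob}(ii) with $K=\lceil d\rho/B\rceil$. The total is at most a constant times
\[
R^2\{d\,r_\beta+BS_K+d\rho K^{-2\beta}+1\}.
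\]
Now $d\rho K^{-2\beta}\le BK^{1-2\beta}\le BS_K$ and $1\le BS_K$. The lemma follows from \eqref{eq:Phi}.\qed

\subsection{Combining the bounds}

Let $P\in\mathcal Q_B$. If $n<3$ or $d>n$, the zero estimator has risk $\lesssim dR^2\asymp dR^2r_\beta$. Otherwise, if $r_\gamma\ge\rho$, then \eqref{eq:ek} and Lemmas~\ref{lem:density} and~\ref{lem:multi} give the bound $\Delta_B$.

Suppose that $r_\gamma<\rho$. The piecewise polynomial spaces satisfy \eqref{eq:sup} with $A=(\lceil\beta\rceil+\ell+1)^2$. We first check that $1/p_j$ is smooth. The difference between $p_j$ and its Taylor polynomial of degree $\ell$ at $0$ is bounded by $L$, together with its first $\ell$ derivatives. That polynomial is bounded by $\kappa_++L$ on $[0,1]$, so its coefficients are $\lesssim1$. Hence the first $\ell$ derivatives of $p_j$ are bounded, and $1/p_j$ is $(\gamma,C)$-H\"older with $C\lesssim1$.

On $2^k$ cells, let $q$ be the cellwise Taylor polynomial of $1/p_j$ of degree $\ell$, and let $h$ approximate $g_j$ as in Lemma~\ref{lem:sob}(i). Then
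\[
\|f_j-hq\|_\lambda\le\|g_j\|_\lambda\|1/p_j-q\|_\infty+\|g_j-h\|_\lambda\|q\|_\infty\lesssim R2^{-k\min\{\beta,\gamma\}},
\]
and $hq-\int hq\in V_{j,k}$. Lemma~\ref{lem:multi} bounds the risk by a constant times $dR^2(r_\beta+r_\gamma)$. By \eqref{eq:small}, $dr_\gamma=d\rho_*<1\le B$, so this is $\asymp\Delta_B$.

The bound on $\mathcal P$ follows from \eqref{eq:incl} and $\Delta_{\kappa_+}\le\kappa_+\Delta_1$.\qed

\subsection{Proof of Theorem \ref{thm:components}}

The preceding proof also gives $\E[\widehat u-f]^2\lesssim\Delta_B$. If $n<3$, then $\widehat f_j=0$ and $\sum_j\|f_j\|^2\lesssim dR^2\lesssim\Delta_B$. Otherwise, by the independence of $\mathcal D^2$,
\[
\E\|\widehat f_j-f_j\|^2=\E\Var_P(\widehat u_j-f_j)+\frac{\E\Var_P\widehat u_j}{n_0}\lesssim\E\Var_\lambda(\widehat u_j-f_j)+\frac{R^2}n .
\]
Summing over $j$ proves the upper bound. For arbitrary univariate estimators $\widetilde f_j$, stability gives $\Var_P(\sum_j\widetilde f_j-f)\le\Lambda\sum_j\|\widetilde f_j-f_j\|^2$. The lower bound thus follows from Theorem~\ref{thm:lower}.\qed

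\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The uniform design belongs to both classes, so Theorem~\ref{thm:known-lower} gives the term $dR^2r_\beta$. We prove the term $R^2\Phi_B(d\rho_*)$, with $B=1$ in the case of $\mathcal P$.

\subsection{Construction of alternatives}

Let $K,M\ge1$ be integers, chosen below, such that $h\coloneqq1/(16KM)$ satisfies
\begin{equation}\label{eq:h}
h\le\frac1{n\rho},\qquad\frac{dh^{2\gamma}}K\le B .
\end{equation}
The first condition is equivalent to $nh^{2\gamma+1}\le1$. Take $g$ and $I_K$ from Lemma~\ref{lem:sob}(iii). Fix a nonzero smooth $\eta$ with compact support in $(0,1)$ and $|\eta|\le1$. Put $\varepsilon=\frac13\min\{1-\kappa_-,\kappa_+-1\}$. For a constant $0<\alpha\le\varepsilon/2$, the functions
\[
\eta_k(x)=\alpha h^\gamma\eta\Big(\frac{x-1/8}h-k+1\Big),\qquad 1\le k\le M,
\]
have disjoint supports in $I_K$. For $\vartheta\in[-1,1]^{dM}$, define
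\[
p_j(x)=\frac1{1+\sum_k\vartheta_{jk}\eta_k(x)}\quad(x\le\tfrac12),\qquad p_j(x)=2-p_j(x-\tfrac12)\quad(x>\tfrac12).
\]
Each $p_j$ is smooth, integrates to one, and equals one outside $I_K\cup(I_K+\frac12)$. Since $\alpha\le1/6$,
\begin{equation}\label{eq:pj}
|p_j-1|\le2\alpha h^\gamma\le\varepsilon h^\gamma,\qquad|\partial_{jk}p_j(x)|\le2|\eta_k(x)|+2|\eta_k(x-\tfrac12)| .
\end{equation}
In particular $\kappa_-\le p_j\le\kappa_+$. By the chain rule on each cell, $\|(p_j-1)^{(l)}\|_\infty\le C\alpha h^{\gamma-l}$ for $0\le l\le\ell+1$. Therefore
\[
|p_j^{(\ell)}(x)-p_j^{(\ell)}(y)|\le2C\alpha h^{\gamma-\ell}\min\{1,|x-y|/h\}\le2C\alpha|x-y|^{\gamma-\ell}.
\]
We fix $\alpha$ so small that $2C\alpha\le L$. By \eqref{eq:h} and \eqref{eq:pj},
\begin{equation}\label{eq:budget}
\sum_j\|p_j-1\|_\lambda^2\le\frac{dh^{2\gamma}}K\le B,\qquad\|\partial_{jk}p_j\|_\lambda^2\lesssim h^{2\gamma+1}\le\frac1n .
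\end{equation}

Take $g_j=g$ for every $j$. Because $g$ vanishes on $[1/2,1]$,
\[
f_\vartheta(\mathbf x)=\sum_j\frac{g(x_j)}{p_j(x_j)}=\sum_jg(x_j)+\sum_{j,k}\vartheta_{jk}H_{jk}(x_j),\qquad H_{jk}\coloneqq g\eta_k .
\]
For fixed $j$, the $H_{jk}$ have disjoint supports and
\[
\|H_{jk}\|_\lambda^2\asymp v^2\coloneqq R^2S_Kh^{2\gamma+1}.
\]
Any linear combination $u$ of them vanishes on $[1/2,1]$, so $\frac12\|u\|_\lambda^2\le\Var_\lambda u\le\|u\|_\lambda^2$. Hence (H3) holds whenever $P_\vartheta$ has marginals $p_j$ and $\mu_\vartheta$ is a product measure with marginal densities in $[\kappa_-,\kappa_+]$.

\subsection{Two joint laws with these marginals}

\paragraph{The class $\mathcal Q_B$.}
Take $p_\vartheta=\prod_jp_j(x_j)$. By \eqref{eq:budget}, this design belongs to $\mathcal Q_B$ and satisfies (H1). At each $x$, at most one of the derivatives $\partial_{jk}p_j(x)$, $k\le M$, is nonzero. Thus $|\nabla_{\vartheta_j}\log p_j|\le2/\kappa_-$, and the family is of the second type in (H2).

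\paragraph{The class $\mathcal P$.}
Here $B=1$. Choose a continuous function $w$, independent of $\vartheta$, with $0\le w\le h^{2\gamma}$, with $w=h^{2\gamma}$ on $I_K\cup(I_K+\frac12)$, and with $\int w\le h^{2\gamma}/K$. By \eqref{eq:h}, $\int w\le1/d$. Define
\[
\zeta_j\coloneqq1-w+\int w+\mathrm i\,\frac{p_j-1}\varepsilon,\qquad
p_\vartheta(\mathbf x)\coloneqq1+\varepsilon\operatorname{Im}\prod_{j=1}^d\zeta_j(x_j).
\]
By \eqref{eq:pj}, $(p_j-1)^2/\varepsilon^2\le w\le1$. Hence
\[
|\zeta_j|\le\sqrt{(1-w)^2+w}+1/d\le1+1/d,
\]
and every product of at most $d$ of these factors has modulus less than $3$. It follows that $\kappa_-\le p_\vartheta\le\kappa_+$.

Since $\int\zeta_j=1$, the function $p_\vartheta$ integrates to one, and its $j$th marginal is $1+\varepsilon\operatorname{Im}\zeta_j=p_j$. It is continuous, so the design belongs to $\mathcal P$. Moreover,
\[
\partial_{jk}p_\vartheta(\mathbf x)=\partial_{jk}p_j(x_j)\operatorname{Re}\prod_{j'\ne j}\zeta_{j'}(x_{j'}),
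\]
so (H1) follows from \eqref{eq:budget}. The family is of the first type in (H2), with $\nu=\lambda_d$.

\subsection{Choice of the parameters}

In both constructions, once \eqref{eq:h} and (H4) hold, Lemma~\ref{lem:vt} bounds the minimax risk from below by a constant times $dMv^2$.

\paragraph{Linear regime: $d\rho_*\le B$.}
Take $K=1$ and $M=\lceil2\rho_*^{-1/(2\gamma)}\rceil=\lceil2\max\{n\rho,M_\gamma\}\rceil$. Then $h^{2\gamma}\le\rho_*$ and $h^{2\gamma}\asymp\rho_*$, so \eqref{eq:h} holds. Since $M\ge2M_\gamma$, either $dM\ge2n$ or $nv^2=nR^2h^{2\gamma+1}\le\sigma^2$. This is (H4). We obtain
\[
dMv^2=dR^2h^{2\gamma}/16\asymp R^2d\rho_*\ge R^2\Phi_B(d\rho_*).
\]

\paragraph{Saturated regime: $d\rho_*>B$.}
Here $d\rho>1$, so $\rho_*=\rho$ by \eqref{eq:small}. If $d>n$, then $r_\beta=1$ and $\Phi_B(d\rho)\le dr_\beta$, so the first term of $\Delta_B$ already suffices. If $d\le n$, take
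\[
K=\lceil d\rho/B\rceil,\qquad M=\lceil2nB/d\rceil .
\]
Both arguments of the ceilings exceed one, so $2n\rho\le KM\le8n\rho$. Hence $h\le1/(n\rho)$ and $h^{2\gamma+1}\asymp1/n$. Also $dh^{2\gamma}/K\le d\rho/K\le B$, so \eqref{eq:h} holds. Finally, $dM\ge2nB\ge2n$ gives (H4) for every $\sigma\ge0$. By \eqref{eq:Phi},
\[
dMv^2\gtrsim nB\cdot\frac{R^2S_K}n\asymp R^2\Phi_B(d\rho).
\]
This completes the proof.\qed

\end{document}
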